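\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Multi-pass Stochastic ADMMs for Nonconvex Nonsmooth Optimization:\\ The Price of Sampling without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic ADMMs are usually analysed with independent mini-batches, whereas large data sets are read in passes. We determine, up to constant factors, how many passes are needed to find an $\epsilon$-stationary point of a nonconvex nonsmooth problem with $n$ smooth losses, when $S\ll n$ samples can be held at a time. If the order of the data may change between passes, the answer is $\Theta(1+\epsilon^{-1}n^{-1/3}S^{-1/6})$. If the data are shuffled only once, it is $\Theta(\epsilon^{-1}S^{-1/2})$ for small $\epsilon$. For $S=1$, these bounds amount to $n^{2/3}/\epsilon$ and $n/\epsilon$ sample accesses, against $\sqrt n/\epsilon$ for sampling with replacement. We also find the optimal number of passes for $S=1$ under bounded variance. All upper bounds are attained by stochastic ADMMs. The lower bounds hold for all randomized algorithms, with adaptively chosen orders, many gradients per sample and unlimited storage for gradients. They use a nonconvex regularizer that forces the iterates to reveal which samples were used to compute them.
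\end{abstract}

\section{Introduction}

Stochastic gradient methods are the standard way to minimize an average of $n$ losses when $n$ is large. Suppose that the losses are smooth and nonconvex, and that the squared gradient norm must be at most $\epsilon$. Gradient descent then uses $O(n/\epsilon)$ component gradients, and mini-batch SGD uses $O(1/\epsilon^2)$ \cite{ghadimi}. Variance reduction (VR) gives $O(n^{2/3}/\epsilon)$ with SVRG \cite{reddi,allen} and $O(\sqrt n/\epsilon)$ with recursive estimators \cite{sarah,spider}, apart from an initial cost of $n$. The last rate is optimal under mean-square smoothness \cite{spider,zhou}, and Peng, Tang and Jia \cite{peng} recently showed that it stays optimal when every loss is smooth. It also extends to nonconvex nonsmooth regularizers \cite{xu}.

Structured regularizers lead to the problem
\begin{equation}\label{eq:P}
 \min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
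\end{equation}
with smooth $f_i$ and nonsmooth $g$, none of which need be convex. Huang and Chen \cite{hc} studied mini-batch versions of the alternating direction method of multipliers (ADMM) for \eqref{eq:P}, with and without VR. They observed that their VR methods need either repeated sweeps through the data or a large memory, and proposed to look for a stochastic ADMM that adapts to the available resources. SPIDER-ADMM \cite{hch} later reached the rate $O(\sqrt n/\epsilon)$. Methods that limit the storage for gradients are given in \cite{raj,silage}.

The rates above rely on drawing every mini-batch independently from the whole data set, which requires random access. Large data sets are instead read in passes, in an order that is shuffled once or before each pass. For SGD this can be an advantage \cite{mkr}. The order can be optimized \cite{grab}, VR can be added \cite{msr}, and it has been asked whether a single shuffle can be the best choice \cite{yun}. The lower bounds for shuffling that we know of concern SGD itself \cite{safran,cha}. Bounds for all algorithms are available under other restrictions, such as hidden indices \cite{adjl}. For general randomized algorithms that work in passes, however, we know of no bound above $\Omega(\sqrt n/\epsilon)$. This leaves two questions:
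\begin{itemize}
\item[1)] \emph{Can any algorithm that reads the data in passes match sampling with replacement on \eqref{eq:P}?}
\item[2)] \emph{How many passes are needed, and how much is gained by reshuffling or by buffering samples?}
\end{itemize}
We answer the first question in the negative and the second up to constant factors. Our contributions are the following.
\begin{itemize}
\item[1)] We give a stochastic ADMM that, with a buffer of $S$ samples, performs $\Omega(n^{1/3}S^{1/6})$ iterations per pass while keeping the $O(1/T)$ rate of deterministic ADMM.
\item[2)] We prove that no algorithm needs fewer passes, up to a constant factor, however it orders the data.
\item[3)] We prove that a pass is worth only $\Theta(\sqrt S)$ iterations in the long run if the order is never changed, even when it is random. Without a buffer, deterministic ADMM is then optimal.
\item[4)] We determine the optimal number of passes for $S=1$ under bounded variance. In one regime, the mini-batch ADMM of \cite{hc} without VR needs $o(n)$ independent samples, while the required number of passes tends to infinity.
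\end{itemize}
Table \ref{tab:1} compares the three ways of accessing the data. The lower bounds use a Lipschitz but nonconvex $g$, as \eqref{eq:P} permits. For convex $g$, including $g=0$, we prove only the upper bounds.

\begin{table}[h]
\centering
\caption{Optimal number of sample accesses for \eqref{eq:P} as $\epsilon\to0$. A pass counts as $n$ accesses.}\label{tab:1}
\begin{tabular}{|l|c|c|c|}
\hline
Access to the data & No buffer ($S=1$) & Buffer of $S\le c_0n$ samples & Reference\\ \hline
Sampling with replacement & $\Theta(n^{1/2}/\epsilon)$ & -- & \cite{hch,peng}\\ \hline
Passes, order may change & $\Theta(n^{2/3}/\epsilon)$ & $\Theta(n^{2/3}S^{-1/6}/\epsilon)$ & Theorems \ref{th:1}, \ref{th:2}\\ \hline
Passes, one order & $\Theta(n/\epsilon)$ & $\Theta(nS^{-1/2}/\epsilon)$ & Theorems \ref{th:1}, \ref{th:3}\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. An accurate high-dimensional mean estimate identifies the samples behind it; this is the fingerprinting principle \cite{buv,dssuv}, whose repeated use gives the lower bounds of adaptive data analysis \cite{hu,su}. In stochastic convex optimization, sample identification has been used to show that one-pass SGD can underfit \cite{koren} and that learners must memorize \cite{attias}. Revealing a hard function in stages follows \cite{carmon}, and spreading a weak signal over many components appears in \cite{peng}. Our new tool is Lemma \ref{lem:3}, which builds an adaptive fingerprinting adversary into a fixed instance of \eqref{eq:P}.

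\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The set $\partial g$ is the limiting subdifferential. The letters $c_0$ and $C$ stand for sufficiently small and sufficiently large absolute constants, which may change between statements. Let $\phi$ be the smallest eigenvalue of $AA^T$, and put
\[
 \kappa=\max\{187,\ \phi/L^2,\ 2\cdot10^5\|B^TA\|^2/\phi^2\},\qquad \epsilon'=\epsilon/\kappa .
\]
Constants in upper bounds depend only on $\kappa$. All lower bounds use $A=-B=LI$, for which $\kappa$ is an absolute constant.

\section{Nonconvex Multi-pass Stochastic ADMM}

This section describes the access model and an ADMM designed for it.

\begin{definition}\label{def:1}
An \emph{$S$-buffer algorithm} runs in one or more passes. Each pass starts with an empty buffer. During a pass the algorithm loads and discards components. It may load each component at most once per pass, and may hold at most $S$ at a time. A \emph{query} returns $(f_i(x),\nabla f_i(x))$ for a buffered component $i$ and any point $x$. The algorithm has \emph{fixed order} if, in each run, all passes load components in the order of one permutation, possibly skipping some.
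\end{definition}

Nothing else is restricted. The algorithm knows $g,A,B,c$, remembers all answers, and may randomize and choose its orders adaptively. Methods that visit every sample once per epoch have $S=1$. Among them, cyclic and shuffle-once methods have fixed order.

Let $\mathcal L_\rho(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2$. Given an estimate $v_t$ of $\nabla f(x_t)$, we use the linearized ADMM step of \cite{hc}:
\begin{equation}\label{eq:admm}
\begin{aligned}
 y_{t+1}&\in\arg\min_y\mathcal L_\rho(x_t,y,\lambda_t),\\
 x_{t+1}&=\arg\min_x\ \langle v_t-A^T\lambda_t,x\rangle+L\|x-x_t\|^2+\tfrac\rho2\|Ax+By_{t+1}-c\|^2,\\
 \lambda_{t+1}&=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c).
\end{aligned}
\end{equation}
Ties in the first line are broken by a fixed rule.

Algorithm \ref{alg:1} forms $v_t$ recursively, as in \cite{sarah,spider}. Only a \emph{repeated} draw of a component costs buffer space or an extra pass. We therefore drop most repeats and give the others a larger weight.

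\begin{algorithm}[h]
\caption{Multi-pass Stochastic ADMM for Nonconvex Nonsmooth Optimization}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, epoch length $m$, $M=8m$, $\alpha=\min\{1,8m^2/n\}$, $\rho=132L/\phi$;
\STATE {\bfseries Initialize:} $x_0$, $y_0$ and $\lambda_0=0$;
\FOR{$t=0,1,\dots,T-1$}
 \IF{$m$ divides $t$}
  \STATE $v_t=\nabla f(x_t)$ and $\mathcal U=\emptyset$;
 \ELSE
  \STATE $v_t=v_{t-1}$;
  \FOR{$j=1,\dots,M$}
   \STATE Draw $i$ uniformly from $[n]$;
   \STATE If $i\notin\mathcal U$, set $\omega=1$ and add $i$ to $\mathcal U$. Otherwise set $\omega=1/\alpha$ with probability $\alpha$, and $\omega=0$ with probability $1-\alpha$;
   \STATE $v_t\leftarrow v_t+\frac{\omega}{M}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big)$;
  \ENDFOR
 \ENDIF
 \STATE Compute $(x_{t+1},y_{t+1},\lambda_{t+1})$ by \eqref{eq:admm};
\ENDFOR
\STATE {\bfseries Output:} $(x_t,y_t,\lambda_t)$ for $t$ uniform in $\{1,\dots,T\}$.
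\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of Nonconvex Multi-pass Stochastic ADMM}

The following assumptions hold throughout.

\begin{assumption}\label{as:1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:2}
The function $g$ is proper and lower semicontinuous, and the $y$-subproblems in \eqref{eq:admm} have solutions. The starting point satisfies $Ax_0+By_0=c$ and $f(x_0)-\inf f+g(y_0)-\inf g\le\Delta<\infty$.
\end{assumption}
\begin{assumption}\label{as:3}
$A$ has full row rank, that is, $\phi>0$.
\end{assumption}

Full column rank is also allowed in \cite{hc}, but recovering $\lambda$ from $A^T\lambda$ requires Assumption \ref{as:3}. A penalty $g(Ax)$ with a tall matrix can be treated as a single regularizer, with the constraint $x=y$. This makes the $y$-step harder and leaves the number of passes unchanged.

\begin{definition}[\cite{hc}]\label{def:2}
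A random triple $(x,y,\lambda)$ is \emph{$\epsilon$-stationary} if each of $\E\|Ax+By-c\|^2$, $\E\|\nabla f(x)-A^T\lambda\|^2$ and $\E\dist(B^T\lambda,\partial g(y))^2$ is at most $\epsilon$.
\end{definition}

Define the total movement and the total estimation error by
\[
 \cD=L^2\sum_{t<T}\E\|x_{t+1}-x_t\|^2,\qquad \cE=\sum_{t<T}\E\|v_t-\nabla f(x_t)\|^2 .
\]

\begin{lemma}\label{lem:1}
Run \eqref{eq:admm} with $\lambda_0=0$, $\rho=132L/\phi$ and $T=\lceil L\Delta/\epsilon'\rceil$. Suppose that the estimates take finitely many values and satisfy
\begin{equation}\label{eq:track}
 \cE\le\cD/4+T\epsilon'.
\end{equation}
Then a uniformly chosen iterate $(x_t,y_t,\lambda_t)$, $1\le t\le T$, is $\epsilon$-stationary.
\end{lemma}

\begin{lemma}\label{lem:2}
Algorithm \ref{alg:1} satisfies \eqref{eq:track}. An $S$-buffer algorithm can execute one epoch in at most $2+512m^6/(n^2S)$ passes in expectation. If $8m(m-1)\le S$, two passes in any prescribed order suffice.
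\end{lemma}

\begin{theorem}\label{th:1}
Let $1\le S\le n$. With $T=\lceil L\Delta/\epsilon'\rceil$, Algorithm \ref{alg:1} returns an $\epsilon$-stationary point.
\begin{itemize}
\item[(i)] With $m=\lfloor n^{1/3}S^{1/6}\rfloor$, it needs $O\big(1+L\Delta/(\epsilon n^{1/3}S^{1/6})\big)$ passes in expectation, using a buffer of size $S$.
\item[(ii)] With $m=\lceil\sqrt S/8\rceil$, it needs $O\big(1+L\Delta/(\epsilon\sqrt S)\big)$ passes in any fixed order, using a buffer of size $S$.
\end{itemize}
In both cases the number of component gradients is $O(n)$ times the stated bound.
\end{theorem}

The proofs are in Appendix A. The number of ADMM iterations is $O(1+L\Delta/\epsilon)$ for every buffer size. At $S=n$, both variants use $O(n+\sqrt nL\Delta/\epsilon)$ gradients.

\section{Nonconvex Multi-pass Optimization with Reshuffling}

This section shows that Theorem \ref{th:1}(i) is optimal. The number $Q$ of queries must be limited in some way, since otherwise each $f_i$ could be learned during a single visit. In our results $Q$ is arbitrary and affects only the dimension.

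We say that a class of algorithms \emph{needs $P$ passes} if, for every $Q$, there is a family of instances of \eqref{eq:P} with the following properties.
\begin{itemize}
\item The instances satisfy Assumptions \ref{as:1}--\ref{as:3}, with $A=-B=LI$, $c=0$ and $x_0=y_0=0$. They share one Lipschitz semialgebraic $g$, and their dimension is polynomial in $n$, $Q$ and $L\Delta/\epsilon$.
\item If an algorithm in the class makes at most $Q$ queries and returns an $\epsilon$-stationary point on every instance, then it makes at least $P$ passes in expectation on one of them.
\end{itemize}

\subsection{Lower Bound Analysis with Reshuffling}

All our lower bounds come from a game. In each round an adversary announces a set of components, and the algorithm must query a given number of them. The adversary is told that many of the queried components before it announces the next set.

\begin{definition}\label{def:3}
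A \emph{challenge} with $K$ rounds consists of positive integers $b_r,u_r$ with $57600\,b_r\le u_r\le n$ for $0\le r<K$, and a rule that maps sets $J_0,\dots,J_{r-1}$ to a set $U_r\subset[n]$ of size $u_r$. Its \emph{length} is $\sum_r n\sqrt{b_r}/u_r$, and its \emph{variance} is $\max_r nb_r/u_r$.

A run of an algorithm \emph{meets} the challenge if there are times $t_0<\dots<t_K$ and sets $J_r\subset U_r$ with $|J_r|=b_r$ such that every component in $J_r$ is queried during $[t_r,t_{r+1})$.
\end{definition}

\begin{lemma}\label{lem:3}
Fix $Q$ and a challenge of length at most $c_0L\Delta/\epsilon$ and variance $V$. There is a distribution over instances of the form described above, all satisfying
\[
 \sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le C\epsilon V,
\]
with the following property. Any randomized algorithm that makes at most $Q$ queries, in any order, and returns an $\epsilon$-stationary point on every such instance meets the challenge with probability at least $1/2$.
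\end{lemma}

The proof is in Appendix B. To estimate a unit vector from copies with noise of size $\sqrt b$, an algorithm must read about $b$ copies. In high dimension, its estimate is then correlated with the noise of about $b$ copies that it has read, and of no copy that it has not read. The regularizer makes the iterate record this estimate, by entering one of many well-separated branches of a tree. The losses on that branch can therefore depend on which components were read. In particular, they can place the next descent direction in components that have just been discarded.

\begin{theorem}\label{th:2}
For $1\le S\le c_0n$, the class of $S$-buffer algorithms needs
\[
 \Omega\Big(1+\frac{L\Delta}{\epsilon\,n^{1/3}S^{1/6}}\Big)\quad\text{passes}.
\]
\end{theorem}

The proof is at the end of Appendix B. For $S=1$, every epoch-based method needs $\Omega(n^{2/3}L\Delta/\epsilon)$ sample accesses when $\epsilon$ is small. Gradient tables, extra gradients per sample and optimized permutations cannot change this. Matching sampling with replacement requires a buffer that holds a constant fraction of the data.

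\section{Nonconvex Multi-pass Optimization without Reshuffling}

We next consider algorithms that keep one order. The order may be random, and the instance is chosen without knowing it. Nevertheless, the adversary of Definition \ref{def:3} can learn it, because components that are used in quick succession are usually close in the order.

\begin{theorem}\label{th:3}
Let $1\le S\le c_0n$ and $L\Delta/\epsilon\ge C\sqrt S\,n\log n$. The class of fixed-order $S$-buffer algorithms needs $\Omega\big(L\Delta/(\epsilon\sqrt S)\big)$ passes.
\end{theorem}

The proof, in Appendix C, applies multiplicative weights \cite{lw} to the set of all permutations. The bound matches Theorem \ref{th:1}(ii). Thus, at high accuracy, reshuffling saves a factor of $\Theta((n/S)^{1/3})$.

\section{Nonconvex Multi-pass Optimization with Bounded Variance}

The mini-batch ADMM without VR in \cite{hc} relies on the additional condition
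\begin{equation}\label{eq:var}
 \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x .
\end{equation}
Its batch size is of order $N=\max\{1,\sigma^2/\epsilon\}$. We allow $\sigma=\infty$, and define
\[
 q_*=\max\big\{n^{1/3},\ n^{1/2}N^{-1/4},\ nN^{-3/2}\big\}.
\]

\begin{theorem}\label{th:4}
Consider instances that satisfy \eqref{eq:var}, and let $S=1$.
\begin{itemize}
\item[(i)] A stochastic ADMM finds an $\epsilon$-stationary point in $O(1+L\Delta/(\epsilon q_*))$ passes. Each pass has an independent uniformly random order and uses at most two gradients per sample.
\item[(ii)] If $n\ge C$ and $N\ge C$, the class of $1$-buffer algorithms needs $\Omega(1+L\Delta/(\epsilon q_*))$ passes.
\end{itemize}
\end{theorem}

The algorithm and the proof are in Appendix D. Part (i) with $\sigma=\infty$ shows that plain random reshuffling attains the bound of Theorem \ref{th:2} for $S=1$.

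For an example, fix $L,\Delta,\sigma$ and let $n=\lceil\epsilon^{-9/4}\rceil$. With independent mini-batches and no VR, $O(\epsilon^{-2})=o(n)$ samples suffice, by \cite{hc} or Lemma \ref{lem:1}. Here $q_*=\Theta(\epsilon^{-7/8})$, so every $1$-buffer algorithm needs $\Omega(\epsilon^{-1/8})$ passes. Hence the guarantee of \cite{hc} cannot be carried over to epoch-based sampling by any modification of the method.

\section{Conclusion}

We have determined the number of passes needed for nonconvex nonsmooth finite-sum optimization, as a function of the buffer size and of the freedom to reorder the data. Sampling with replacement, reshuffling and a single shuffle give the exponents $1/2$, $2/3$ and $1$ in $n$, and stochastic ADMMs attain all three. The obstacle to working in passes is that the iterates can overfit samples that are no longer available.

These are worst-case results for a specially constructed regularizer, with stationarity measured by the limiting subdifferential. Our proofs do not decide whether the same separations hold for convex regularizers or for Clarke stationarity.

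\appendices

\section{Convergence Analysis of Nonconvex Multi-pass Stochastic ADMM}

\subsection{Proof of Lemma \ref{lem:1}}
Write $d_t=x_{t+1}-x_t$, $e_t=v_t-\nabla f(x_t)$ and $r_t=A^T\lambda_t-\nabla f(x_t)$. All expectations below are finite. Optimality of the $x$-step gives $A^T\lambda_{t+1}=v_t+2Ld_t$. Hence
\[
 \|r_{t+1}\|^2\le2\|e_t\|^2+18L^2\|d_t\|^2,\qquad A^T(\lambda_{t+1}-\lambda_t)=e_t+2Ld_t-r_t .
\]
Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$, so $\|r_0\|^2\le2L\Delta$. Summing, we obtain
\begin{equation}\label{eq:dual}
 \phi\sum_{t<T}\E\|\lambda_{t+1}-\lambda_t\|^2+\E\|r_T\|^2\le9\cE+66\cD+6L\Delta .
\end{equation}

The $y$-step does not increase $\mathcal L_\rho$. The $x$-subproblem is $2L$-strongly convex, so the $x$-step changes $\mathcal L_\rho$ by at most
\[
 -\langle e_t,d_t\rangle+\tfrac L2\|d_t\|^2-2L\|d_t\|^2\le\tfrac1{2L}\|e_t\|^2-L\|d_t\|^2 .
\]
The multiplier step adds $\|\lambda_{t+1}-\lambda_t\|^2/\rho$. At the last iterate, $\phi\|\lambda_T\|^2\le2\|\nabla f(x_T)\|^2+2\|r_T\|^2$ gives
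\[
 \mathcal L_\rho(x_T,y_T,\lambda_T)\ge f(x_T)+\inf g-\frac{\|\lambda_T\|^2}{2\rho}\ge\inf f+\inf g-\frac{\|r_T\|^2}{132L}.
\]
Telescoping and using \eqref{eq:dual},
\[
 -L\Delta\le\tfrac12\cE-\cD+\tfrac1{132}(9\cE+66\cD+6L\Delta).
\]
Thus $\cD\le3L\Delta+2\cE$. With \eqref{eq:track} and $L\Delta\le T\epsilon'$, this yields $\cD\le10T\epsilon'$ and $\cE\le3.5T\epsilon'$.

The average of $\E\|r_{t+1}\|^2$ is therefore at most $187\epsilon'$. The constraint residual equals $(\lambda_t-\lambda_{t+1})/\rho$, so by \eqref{eq:dual} its average mean square is at most $\phi\epsilon'/L^2$. Optimality of the $y$-step gives $B^T\lambda_{t+1}+\rho B^TAd_t\in\partial g(y_{t+1})$. The third residual thus has average mean square at most $10\cdot132^2\|B^TA\|^2\epsilon'/\phi^2$. All three bounds are at most $\kappa\epsilon'=\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:2}}
We always have $|\mathcal U|\le\alpha n$. Condition on everything before a draw. Then $\E[\omega\mid i]=1$ and $\E\omega^2\le1+|\mathcal U|/(\alpha n)\le2$. Hence $\omega(\nabla f_i(x_t)-\nabla f_i(x_{t-1}))$ has mean $\nabla f(x_t)-\nabla f(x_{t-1})$ and variance at most $2L^2\|d_{t-1}\|^2$. Within an epoch, $e_t$ is therefore a martingale that starts at zero. It follows that $\cE\le(2m/M)\cD=\cD/4$.

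The indices and weights do not depend on the losses, so they can be generated at the start of the epoch. Draws of weight zero need no query. Each draw is a retained repeat with probability at most $\alpha^2$. The number $Z$ of retained repeats thus satisfies $\E Z\le8m^2\alpha^2\le512m^6/n^2$.

Use one pass for the full gradient. Start a second pass for the draws, and start a further pass just before every $S$-th retained repeat. Within each of these passes, at most $S-1$ components are needed more than once. Keep those in the buffer, and use one more slot for the others. This takes at most $2+Z/S$ passes.

If $8m(m-1)\le S$, all drawn components fit in the buffer. The second pass can then collect them in any order before the iterations are performed. \qed

\subsection{Proof of Theorem \ref{th:1}}
Lemmas \ref{lem:1} and \ref{lem:2} give stationarity. There are $\lceil T/m\rceil$ epochs. In case (i), $m^6\le n^2S$. In case (ii), $8m(m-1)\le S$. So each epoch takes $O(1)$ passes, in expectation in case (i). It uses at most $n+16m^2\le17n$ gradients. \qed

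\section{Lower Bound Analysis with Reshuffling}

We prove Lemma \ref{lem:3} in five steps. The instance is first built at unit scale, in a variable $z=(p,w)$. The part $p$ is a position on a tree, and $w\in\R^k$ selects the next branch. The integer $k$ is chosen in the fourth step.

\subsection{The tree and the regularizer}
Put $\ell_r=14n\sqrt{b_r}/u_r$ for $r<K$, and $\ell_K=1$. Let $h_r=2(\ell_{r-1}+\ell_r)$ for $1\le r\le K$, and $H=\sum_rh_r$. Then $K\le H$, every $\ell_r\le H/2$, and $H$ is at most $58$ times the length of the challenge. Set
\[
 \tau_0=10^{-5},\qquad N_0=\lceil5H^2/\tau_0^2\rceil,\qquad\mu=1/(10N_0).
\]

Let $\mathcal A$ be a $\frac1{10}$-net of the unit sphere of $\R^k$, consisting of at most $21^k$ unit vectors. The \emph{nodes} are the words $v$ over $\mathcal A$ of length $|v|\le K$. The root is the empty word, and the children of $v$ are the words $va$ with $a\in\mathcal A$.

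Assign to each nonroot node a unit vector $e_v$, so that $|\langle e_u,e_v\rangle|\le\mu$ for $u\ne v$. Normalized random sign vectors achieve this in dimension $O(kK/\mu^2)$. The Gram matrix of any set of at most $N_0$ of these vectors has its spectrum in $[0.9,1.1]$. Writing $p_v=\langle p,e_v\rangle$, we deduce:
\begin{equation}\label{eq:few}
 \text{if }\|p\|\le2H,\text{ then fewer than }N_0\text{ nodes have }p_v\ge\tau_0 .
\end{equation}

Place $v$ at $P_v=\sum_uh_{|u|}e_u$, where $u$ runs over the nonempty prefixes of $v$. The edge into $va$ consists of the points
\[
 p=P_v+\tau e_{va},\qquad0\le\tau\le h_{|v|+1}.
\]
Such a point has depth $D(p)=h_1+\dots+h_{|v|}+\tau$ and norm at most $H$. By the Gram bound, edges meet only at common endpoints, and the balls of radius $\ell_{|v|}/2$ around the points $P_v$ are disjoint.

For $p$ on the edge into $va$ and $\|w\|\le2$, define
\begin{equation}\label{eq:g0}
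 g_0(p,w)=\tfrac12\|w\|^2-20D(p)+\min\{40\tau,\ \chi_a(\tau,w)\},\qquad
 \chi_a(\tau,w)=\tfrac1{10}(1-\tau)_+\big(\|w-a\|-\tfrac12\big)_+ .
\end{equation}
The minimum vanishes at both ends of each edge. So $g_0$ is well defined and continuous on a compact set. Set $g_0=+\infty$ elsewhere, and let
\[
 g(z)=\min_{z'}\{g_0(z')+G\|z-z'\|\},
\]
where $G=CH$ is fixed below. This function is Lipschitz and semialgebraic. It satisfies $g\le g_0$, $g(0)\le0$ and $\inf g\ge-20H$.

\subsection{The losses}
For each node $v$ with $r=|v|<K$, draw independent vectors $\gamma_v,\xi_{v,1},\dots,\xi_{v,n}\sim\mathcal N(0,I_k/k)$. Call $v$ \emph{regular} if $|\|\gamma_v\|-1|\le0.05$ and the matrix $[\xi_{v,1},\dots,\xi_{v,n}]$ has norm at most $2$. For $k\ge4n$, standard Gaussian bounds show that this fails with probability at most $Ce^{-c_0k}$.

We make the following definitions by induction on $r=|v|$.
\begin{itemize}
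\item The set $U_v$, of size $u_r$, is obtained by applying the rule of the challenge to the sets $J_u$ of the nonempty prefixes $u$ of $v$.
\item The \emph{witness set} $J_{va}$ consists of the $b_r$ indices $i\in U_v$ with the largest scores $\langle a,\xi_{v,i}\rangle$. Ties are broken by index.
\item The root is \emph{valid}. If $v$ is valid and regular and $r<K$, put
\[
 Y_{v,i}=\frac n{u_r}\mathbf 1\{i\in U_v\}\big(\gamma_v+6\sqrt{b_r}\,\xi_{v,i}\big).
\]
At all other nodes put $Y_{v,i}=0$. Let $\bar Y_v=\frac1n\sum_iY_{v,i}$. The child $va$ is valid if $\|a-\bar Y_v\|\le0.8$.
\end{itemize}
A node with $\bar Y_v=0$ has no valid child. At a valid regular node of depth $r<K$,
\begin{equation}\label{eq:Y}
 \|\bar Y_v-\gamma_v\|\le12\sqrt{b_r/u_r}\le0.05,\qquad\|Y_{v,i}\|\le\ell_r,\qquad\frac1n\sum_i\|Y_{v,i}\|^2\le196V .
\end{equation}
In particular $0.9\le\|\bar Y_v\|\le1.1$. Every valid child $va$ therefore satisfies
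\begin{equation}\label{eq:corr}
 \langle a,\gamma_v\rangle\ge\tfrac12(1+0.81-0.64)-0.05>\tfrac12 .
\end{equation}
Call a node \emph{terminal} if it is valid and $\bar Y_v=0$. A terminal node is irregular or has depth $K$.

Fix a smooth $\theta:[0,\infty)\to[0,1]$ with $\theta=1$ on $[0,1]$, $\theta=0$ on $[2,\infty)$ and $|\theta'|\le2$. Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,\tau_0]$, $0\le\psi'\le40$, and $\psi'=40$ on $[2\tau_0,\infty)$. Define
\begin{equation}\label{eq:fi}
 f_i(p,w)=\theta\Big(\frac{\|p\|}H\Big)\sum_{v\text{ invalid}}\psi(p_v)
 -\sum_v\theta\Big(\frac{4\|p-P_v\|}{\ell_{|v|}}\Big)\theta\Big(\frac{\|w\|}{2\ell_{|v|}}\Big)\langle Y_{v,i},w\rangle .
\end{equation}

By \eqref{eq:few} and the Gram bound, the first sum has Hessian $O(1)$ on $\|p\|\le2H$. It vanishes near zero, so on that ball its gradient is $O(H)$ and its value is $O(H^2)$. After multiplication by the cutoff, it has Hessian $O(1)$ and gradient $O(H)$ everywhere.

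The terms of the second sum have disjoint supports. The term of $v$ has gradient $O(\|Y_{v,i}\|)$ and Hessian $O(\|Y_{v,i}\|/\ell_{|v|})=O(1)$. Its average over $i$ is at most $4.4\ell_{|v|}$ in absolute value. For every outcome of the Gaussian vectors we thus have
\begin{equation}\label{eq:reg}
 \|\nabla^2f_i\|\le C_1,\qquad\|\nabla f_i\|\le C_1H,\qquad\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le C_1V,\qquad f(0)-\inf f\le3H,
\end{equation}
where $C_1$ is an absolute constant. Take $G=(C_1+1)H$.

\subsection{Approximate stationary points lie at terminal nodes}

\begin{lemma}\label{lem:4}
Unless $p=P_v$ for a terminal node $v$, we have $\dist(0,\nabla f(z)+\partial g(z))\ge1/10$.
\end{lemma}

\begin{proof}
At each nonexceptional $z$ we find a unit direction along which $f+g$ decreases at rate at least $1/10$. This bounds every Fr\'echet subgradient of $f+g$ at $z$. The exceptional set is closed, so the bound passes to limiting subgradients.

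If the minimum defining $g(z)$ is attained at some $z'\ne z$, move toward $z'$. The rate of decrease is at least $G-\|\nabla f(z)\|\ge1$. Otherwise $g(z)=g_0(z)$. Since $g\le g_0$, it then suffices to find a descent direction for $f+g_0$.

On the domain of $g_0$,
\[
 f(p,w)=\sum_{u\text{ invalid}}\psi(p_u)-\langle\Gamma(p),w\rangle,\qquad
 \Gamma(p)=\sum_u\theta\big(4\|p-P_u\|/\ell_{|u|}\big)\bar Y_u .
\]
The map $\Gamma$ is bounded by $1.1$, is $8.8$-Lipschitz, and equals $\bar Y_v$ within distance $1/4$ of $P_v$. If $\|w-\Gamma(p)\|\ge1/5$, move $w$ toward $\Gamma(p)$. The minimum in \eqref{eq:g0} is $\frac1{10}$-Lipschitz in $w$, so the rate of decrease is at least $1/10$. From now on assume $\|w-\Gamma(p)\|<1/5$.

Consider the derivatives in $\tau$ along the edge into $va$. The term $\langle\Gamma,w\rangle$ contributes at most $17.6$ in absolute value, and $\chi_a$ at most $0.25$. If $u$ is not a prefix of $va$, then $|p_u|\le\mu H<\tau_0$. So the terms $\psi(p_u)$ with $u\ne va$ contribute at most $40K\mu\le1$. These contributions add up to less than $19$. Also $|p_{va}-\tau|\le\mu H<\tau_0$.

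By \eqref{eq:g0}, $f+g_0$ is the minimum of two branches, and their slopes in $\tau$ satisfy the following bounds.
\begin{itemize}
\item The branch containing $40\tau$ has slope at least $1$.
\item The branch containing $\chi_a$ has slope at most $-1$ if $va$ is valid. It has slope at least $1$ if $va$ is invalid and $\tau\ge3\tau_0$.
\end{itemize}
A descent direction for an active branch is also one for the minimum. This settles all interior points of edges into valid nodes. It also settles the points with $\tau\ge3\tau_0$ on edges into invalid nodes, including the invalid nodes themselves.

Suppose that $va$ is invalid and $0<\tau<3\tau_0$. Then $\Gamma(p)=\bar Y_v$, so $\|w-a\|>0.6$ and $\chi_a>0.005>40\tau$. The first branch is active, and we decrease $\tau$.

Finally, let $p=P_v$ with $v$ valid and not terminal. Some $a\in\mathcal A$ lies within $0.2$ of $\bar Y_v$. The child $va$ is valid, and $\|w-a\|<0.4$ gives $\chi_a=0$. The second branch is active at $\tau=0$, and we increase $\tau$.
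\end{proof}

\subsection{The witnesses have been queried}
Say that a point $(p,w)$ \emph{names} the root and, if $\|p\|<2H$, every node $v$ with $p_v>\tau_0$ together with its prefixes. Treat the output $y$ as a last query that receives no answer. By \eqref{eq:few}, a run names at most $M_0=(Q+1)(1+KN_0)$ nodes, counted with multiplicity. This number does not depend on $k$.

The \emph{status} of a node $v$ consists of its validity, its regularity and the set $U_v$. It takes at most $n+2$ bits. Every point with $\|p-P_v\|<\ell_{|v|}/2$ names $v$. So by \eqref{eq:fi}, the answer to a query of $f_i$ is determined by
\begin{itemize}
\item the statuses of the named nodes, and
\item the vectors $\gamma_v+6\sqrt{b_{|v|}}\,\xi_{v,i}$ for the named nodes $v$ with $i\in U_v$.
\end{itemize}

\begin{lemma}\label{lem:5}
For some $k$ polynomial in $n$ and $M_0$, the following holds with probability at least $3/4$. Every named node of depth less than $K$ is regular. Moreover, for every named valid node $va$, each component in $J_{va}$ is queried at a point naming $v$ strictly before $va$ is first named.
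\end{lemma}

\begin{proof}
Fix a node $v$ of depth $r<K$. Write $s=6\sqrt{b_r}$, and drop the subscript $v$ from its Gaussian vectors. Condition on the algorithm's random choices and on the Gaussian vectors of all other nodes. Until $v$ is named, no descendant of $v$ is named, so no answer depends on $\gamma$ or the $\xi_i$. The conditioning therefore determines whether $v$ is ever named.

Suppose that a child $va$ is named. Let $R$ be the set of $i\in U_v$ queried at points naming $v$ strictly before $va$ is first named. We can replay the run up to that moment, and so recover $a$, from the vectors
\[
 Z_R=(\gamma+s\xi_i)_{i\in R}
\]
and a finite \emph{description}. The description lists $R$, the statuses of the nodes named by earlier queries, and the position of $va$ in the sequence of named nodes. The number of possible descriptions is at most $M_0\,2^{n+(n+2)M_0}$.

Now fix any description. The replay defines a unit vector $a$ as a function of $Z_R$; if the replay fails, let $a$ be a fixed unit vector. Each of the vectors
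\[
 \xi_j\quad(j\notin R),\qquad s\gamma-\sum_{i\in R}\xi_i
\]
is a centered Gaussian that is uncorrelated with $Z_R$, and hence independent of it. Its covariance is at most $2nI_k/k$, because $s^2\le n$. Put $\delta=1/(6(n+1))$. Then the inequalities
\begin{equation}\label{eq:test}
 |\langle a,\xi_j\rangle|\le\delta\quad(j\notin R),\qquad
 \Big|s\langle a,\gamma\rangle-\sum_{i\in R}\langle a,\xi_i\rangle\Big|\le\delta
\end{equation}
all hold, except with probability at most $2(n+1)e^{-k\delta^2/(4n)}$.

Take a union bound over the descriptions. For a suitable polynomial $k$, the conditional probability that $v$ is irregular or that some description violates \eqref{eq:test} is at most $1/(4M_0)$. Since $\sum_v\Pr(v\text{ is named})\le M_0$, with probability at least $3/4$ neither happens at any named node.

On this event, let $va$ be named and valid. Put $R^+=\{i\in R:\langle a,\xi_i\rangle>\delta\}$. By \eqref{eq:corr} and \eqref{eq:test},
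\[
 \sum_{i\in R^+}\langle a,\xi_i\rangle\ge s/2-(n+1)\delta\ge s/3 .
\]
Regularity gives $\sum_i\langle a,\xi_i\rangle^2\le4$. By the Cauchy--Schwarz inequality, $|R^+|\ge s^2/36=b_r$. Every index outside $R$ has score at most $\delta$. So the $b_r$ highest scores in $U_v$ belong to indices in $R$, which means $J_{va}\subset R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:3}}
Replace each of the functions $F\in\{f_1,\dots,f_n,g\}$ by
\[
 z\mapsto\frac{10^4C_1\epsilon}{L}\,F\Big(\frac{Lz}{100C_1\sqrt\epsilon}\Big).
\]
This multiplies gradients by $100\sqrt\epsilon$ and Hessians by $L/C_1$. By \eqref{eq:reg}, the losses become $L$-smooth and the variance becomes $O(\epsilon V)$. The initial gap is $O(\epsilon H/L)$, which is at most $\Delta$ when $c_0$ is small. The dimension $k+O(kKN_0^2)$ is polynomial in $n$, $Q$ and $L\Delta/\epsilon$.

For $A=-B=LI$ and $c=0$, the quantity $\dist(0,\nabla f(y)+\partial g(y))$ is at most the sum of the three residual norms in Definition \ref{def:2}. Its mean square is therefore at most $9\epsilon$. By Lemma \ref{lem:4}, its square is at least $100\epsilon$ unless $y$ lies at a terminal node. So the output names a terminal node with probability at least $0.91$.

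With probability at least $1/2$, this event and the event of Lemma \ref{lem:5} both occur. The terminal node then has depth $K$, and its prefixes $v_0,\dots,v_K$ are valid and named. Let $t_r$ be the first time that $v_r$ is named, and put $J_r=J_{v_{r+1}}$. By Lemma \ref{lem:5}, every component in the nonempty set $J_r$ is queried during $[t_r,t_{r+1})$. By construction $J_r\subset U_{v_r}$, and this is the set that the rule assigns to $J_0,\dots,J_{r-1}$. Hence the run meets the challenge. \qed

\subsection{Proof of Theorem \ref{th:2}}
Let $b=\lceil n^{2/3}S^{1/3}\rceil$. For $S\le c_0n$ we have $57600(S+1)\le b\le n/57600$. Consider the following pair of rounds.
\begin{itemize}
\item The first announces $U=[n]$ and asks for a set $J$ of $b$ components.
\item The second announces $U=J$ and asks for a set $J'$ of $S+1$ components.
\end{itemize}
The pair has length $\sqrt b+n\sqrt{S+1}/b=O(n^{1/3}S^{1/6})$. Repeat it as often as the length budget $c_0L\Delta/\epsilon$ permits. If not even one pair fits, the claimed bound is trivial.

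Suppose that a run meets both rounds of a pair within one pass. Each component in $J'$ is queried before the second round starts, and again during that round. It cannot be reloaded in between. So all $S+1$ components of $J'$ are in the buffer when the second round starts, which is impossible.

Every pair therefore contains a change of pass, and different pairs occupy disjoint time intervals. By Lemma \ref{lem:3}, the expected number of passes is at least half the number of pairs. This holds on average over the instances, and hence for one of them. \qed

\section{Lower Bound Analysis without Reshuffling}

\subsection{Proof of Theorem \ref{th:3}}
Use $b_r=10S$ and $u_r=\lceil n/2\rceil$ in every round. Each round has length $O(\sqrt S)$, so Lemma \ref{lem:3} permits $K=\Omega(L\Delta/(\epsilon\sqrt S))$ rounds. By the hypotheses we may assume $n\ge56$ and $K\ge40n\ln n$.

\emph{The rule.} For a permutation $\pi$, call two components \emph{$\pi$-close} if their positions have cyclic distance at most $n/16$. For $r\ge1$, let $G_r(\pi)$ be the fraction of pairs in $J_{r-1}\times J_r$ that are $\pi$-close. Define weights by
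\[
 W_0(\pi)=1,\qquad W_r(\pi)=W_{r-1}(\pi)\,(1+G_r(\pi)).
\]
Choose $U_0$ arbitrarily. For $r\ge1$, let $z_j$ be the probability that $i$ and $j$ are $\pi$-close, when $i$ is uniform in $J_{r-1}$ and $\pi$ is drawn independently with probability proportional to $W_{r-1}(\pi)$. Let $U_r$ consist of the $\lceil n/2\rceil$ indices with the smallest $z_j$.

Since $\sum_jz_j\le n/8+1\le n/7$, every $j\in U_r$ has $z_j\le2/7$. For any $J_r\subset U_r$, the total weight therefore grows by a factor of at most $9/7$. It follows that
\begin{equation}\label{eq:mw}
 W_{K-1}(\pi)\le n!\,(9/7)^K\quad\text{for every }\pi .
\end{equation}

\emph{The count.} Consider a run that meets the challenge in $P$ passes with order $\pi$. Concatenate the passes into a stream of length $nP$. Let $\zeta_r$ be the position in this stream of the last load before time $t_r$. Call $r\in\{1,\dots,K-1\}$ \emph{short} if $\zeta_{r+1}-\zeta_{r-1}\le n/16$.

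Let $r$ be short. A component in $J_{r-1}\cup J_r$ either was in the buffer at time $t_{r-1}$ or was loaded at a position in $(\zeta_{r-1},\zeta_{r+1}]$. There are at most $S$ components of the first kind, and those of the second kind are pairwise $\pi$-close. Hence $G_r(\pi)\ge0.9^2=0.81$.

By \eqref{eq:mw}, the number of short indices is at most
\[
 \frac{n\ln n+K\ln(9/7)}{\ln1.81}\le2n\ln n+0.43K\le0.48K .
\]
So at least $K/2$ indices are not short, and
\[
 2nP\ge\sum_{r=1}^{K-1}(\zeta_{r+1}-\zeta_{r-1})\ge\frac K2\cdot\frac n{16}.
\]
Thus $P\ge K/64$. By Lemma \ref{lem:3}, the expected number of passes is at least $K/128$ on some instance. \qed

\section{Convergence and Lower Bound Analysis with Bounded Variance}

\subsection{Proof of Theorem \ref{th:4}(i)}
\emph{The algorithm.} Put $n'=n/2592$. If $n'<1$, use exact gradients. Otherwise let $m_0=\lceil\max\{1,\sigma/\sqrt{\epsilon'}\}\rceil$, and distinguish two cases.
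\begin{itemize}
\item Case I: $m_0>n'^{1/3}$. Put $m=q=\lfloor n'^{1/3}\rfloor$.
\item Case II: $m_0\le n'^{1/3}$. Put $m=m_0$, and let $q$ be the largest multiple of $m$ not exceeding $\max\{\sqrt{n'/m},\,n'/m^3\}$.
\end{itemize}
In both cases $q\ge m$ and $q=\Omega(q_*)$.

Run \eqref{eq:admm} with the parameters of Lemma \ref{lem:1}. One randomly ordered pass serves $q$ iterations, and its unused components are skipped. When $m$ divides $t$, \emph{restart} the estimate. In Case I, set $v_t=\nabla f(x_t)$, computed in a separate preceding pass. In Case II, let $v_t$ be the mean gradient of the next $36m^2$ components. At all other iterations, add to $v_{t-1}$ the mean of $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$ over the next $36m$ components. There are at most $2\lceil T/q\rceil$ passes, so it remains to verify \eqref{eq:track}.

\emph{The bias.} A pass that serves $q$ iterations uses at most $\nu n$ components, where $\nu=72mq/n$. At least one of the inequalities
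\[
 \text{(a)}\quad\nu m^2\le1/36,\qquad\qquad\text{(b)}\quad\nu q\le1/36
\]
holds, and each implies $\nu m\le1/36$. Let $I_t$ be the set of components used in the current pass before iteration $t$. The mean gradient of the remaining components differs from $\nabla f$ by
\[
 \beta_t(x)=-\frac1{n-|I_t|}\sum_{i\in I_t}\big(\nabla f_i(x)-\nabla f(x)\big).
\]
This map is $4\nu L$-Lipschitz.

\emph{The increments.} Given the past, an increment has bias $\beta_t(x_t)-\beta_t(x_{t-1})$. Its variance is at most $L^2\|d_{t-1}\|^2/(36m)$, since sampling without replacement does not increase the variance of a mean. Split $e_t$ into the error of the last restart, a martingale, and the sum of the biases since that restart. Summed over $t$, the mean squares of the last two parts are at most $\cD/36$ and $16\nu^2m^2\cD\le\cD/81$, respectively.

\emph{The restarts.} In Case I the restart error is zero. In Case II we have $\sigma^2\le m^2\epsilon'$. A restart then has conditional variance at most $2\sigma^2/(36m^2)\le\epsilon'/18$, and conditional bias $\beta_t(x_t)$.

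Under (a), the Cauchy--Schwarz inequality and \eqref{eq:var} give $\|\beta_t(x_t)\|^2\le4\nu\sigma^2\le\epsilon'/9$.

Under (b), let $\tilde x$ be the first iterate of the pass. It is independent of the order, so $\E\|\beta_t(\tilde x)\|^2\le4\nu\sigma^2/n\le\epsilon'/9$. Therefore
\[
 \E\|\beta_t(x_t)\|^2\le\tfrac29\epsilon'+32\nu^2L^2\,\E\|x_t-\tilde x\|^2 .
\]
Summed over all iterations affected by the restarts, the last term contributes at most $32\nu^2q^2\cD\le\cD/36$.

Combining the three parts gives
\[
 \cE\le3\Big(\frac1{36}+\frac1{81}+\frac1{36}\Big)\cD+3\Big(\frac1{18}+\frac29\Big)T\epsilon'\le\frac\cD4+T\epsilon' .
\]
Lemma \ref{lem:1} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:4}(ii)}
Put
\[
 b=\lfloor\min\{c_0N,n^{2/3}\}\rfloor,\qquad s=\sqrt b,\qquad q=\max\{\sqrt{n/s},\ n/s^3\},\qquad j=\lceil q/s\rceil .
\]
Then $q=\Theta(q_*)$, $q\ge s$ and $qs\le jb\le2qs$. When $n$ and $N$ are large enough, we have $57600\,b\le n/2$ and $115200\le jb\le n/2$.

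Consider the following block of $j+1$ rounds.
\begin{itemize}
\item Each of the first $j$ rounds announces $\lceil n/2\rceil$ components that avoid the earlier sets $J_r$ of the block, and asks for $b$ of them.
\item The last round announces the union of these $j$ sets $J_r$, which has size $jb$, and asks for two components.
\end{itemize}
Since $n/(jb)\le n/(qs)\le\min\{q,b\}$, the block has length at most $2js+\sqrt2q=O(q)$ and variance at most $2b$. For small $c_0$, the instances of Lemma \ref{lem:3} therefore satisfy \eqref{eq:var}.

Repeat the block as often as the length budget permits. The two components of the last round of a block were both queried earlier in that block. As in the proof of Theorem \ref{th:2}, a $1$-buffer algorithm cannot meet a block within one pass. By Lemma \ref{lem:3}, the expected number of passes is $\Omega(1+L\Delta/(\epsilon q_*))$ on some instance. \qed

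\begin{thebibliography}{99}
\bibitem{ghadimi} S. Ghadimi, G. Lan, and H. Zhang, ``Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization,'' \emph{Math. Program.}, 2016.
\bibitem{reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos, and A. Smola, ``Stochastic variance reduction for nonconvex optimization,'' \emph{ICML}, 2016.
\bibitem{allen} Z. Allen-Zhu and E. Hazan, ``Variance reduction for faster non-convex optimization,'' \emph{ICML}, 2016.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{zhou} D. Zhou and Q. Gu, ``Lower bounds for smooth nonconvex finite-sum optimization,'' \emph{ICML}, 2019.
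\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{xu} Y. Xu, R. Jin, and T. Yang, ``Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems,'' \emph{NeurIPS}, 2019.
\bibitem{hc} F. Huang and S. Chen, ``Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization,'' arXiv:1802.03284, 2018.
\bibitem{hch} F. Huang, S. Chen, and H. Huang, ``Faster stochastic alternating direction method of multipliers for nonconvex optimization,'' \emph{ICML}, 2019.
\bibitem{raj} A. Raj and S. U. Stich, ``k-SVRG: Variance reduction for large scale optimization,'' arXiv:1805.00982, 2018.
\bibitem{silage} I. Sokolov, L. Condat, and P. Richt\'arik, ``SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums,'' arXiv:2606.15832, 2026.
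\bibitem{mkr} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' \emph{NeurIPS}, 2020.
\bibitem{grab} Y. Lu, W. Guo, and C. De Sa, ``GraB: Finding provably better data permutations than random reshuffling,'' \emph{NeurIPS}, 2022.
\bibitem{msr} G. Malinovsky, A. Sailanbayev, and P. Richt\'arik, ``Random reshuffling with variance reduction: New analysis and better rates,'' \emph{UAI}, 2023.
\bibitem{yun} C. Yun, S. Sra, and A. Jadbabaie, ``Open problem: Can single-shuffle SGD be better than reshuffling SGD and GD?'' \emph{COLT}, 2021.
\bibitem{safran} I. Safran and O. Shamir, ``How good is SGD with random shuffling?'' \emph{COLT}, 2020.
\bibitem{cha} J. Cha, J. Lee, and C. Yun, ``Tighter lower bounds for shuffling SGD: Random permutations and beyond,'' \emph{ICML}, 2023.
\bibitem{adjl} Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, ``On the complexity of minimizing convex finite sums without using the indices of the individual functions,'' arXiv:2002.03273, 2020.
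\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' \emph{STOC}, 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' \emph{FOCS}, 2015.
\bibitem{hu} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' \emph{FOCS}, 2014.
\bibitem{su} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' \emph{COLT}, 2015.
\bibitem{koren} T. Koren, R. Livni, Y. Mansour, and U. Sherman, ``Benign underfitting of stochastic gradient descent,'' \emph{NeurIPS}, 2022.
\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' \emph{ICML}, 2024.
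\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{lw} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Inform. and Comput.}, 1994.
\end{thebibliography}

\end{document}
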